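\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\E{\mathrm E}
\newcommand\PP{\mathrm P}
\newcommand\R{\mathbb R}
\newcommand\dd{\,\mathrm d}
\newcommand\st{\mathrm{st}}
\newcommand\TV{\mathrm{TV}_K}
\newcommand\var{\operatorname{var}}
\newcommand\eps{\varepsilon}

\begin{document}
\title{Cutoff in the convergence to equilibrium of subcritical iterated cluster point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Markov chain of point processes introduced by M{\o}ller and Christoffersen, every point has randomly displaced children, is retained with probability $q$, and is joined by stationary noise. Let $m<1$ be the mean number of successors of a point. The known coupling with equilibrium takes about $\log|K|/\log(1/m)$ generations in a window $K$. Assume that the number of children has positive mean and finite variance, and that the noise has an integrable reduced pair correlation function. We prove that, for almost every initial configuration under the equilibrium law, the total variation distance in growing cubes has a cutoff at the earlier time $\log|K|/\log(1/\max\{m^2,q\})$. The offspring density is arbitrary. For Poisson noise, a bounded offspring density and $q\ne m^2$, and under further moment conditions, we locate the cutoff of the mean distance up to a bounded number of generations. Under similar conditions, for a Poisson start with the equilibrium intensity which is not itself invariant, the cutoff is determined by the pair correlation function and occurs after a quarter of the coupling time, with an explicit $\log\log|K|$ correction.
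\end{abstract}

\begin{center}\small
2020 Mathematics Subject Classification: Primary 60G55, 60J05; Secondary 60J80
\end{center}

\section{Introduction}
We ask how many generations a reproducing population $G_0,G_1,\ldots$ in $\R^d$ needs before it cannot be told apart from its equilibrium. The model is that of M{\o}ller and Christoffersen \cite[Section~4]{MC}. Point processes are treated as random counting measures, and $\xi(\phi)=\int\phi\dd\xi$. The generation $G_n$ is the superposition of three parts, and all choices below are independent of each other and of $G_0$.
\begin{enumerate}
\item[(a)] Clustering: Each point of $G_{n-1}$ has a number of children distributed as $N$, where $\beta=\E N>0$ and $\E N^2<\infty$. The displacements of the children from the parent are independent and identically distributed (IID) with density $f$.
\item[(b)] Retention: Each point of $G_{n-1}$ is kept with probability $q$. We assume $m=\beta+q<1$.
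\item[(c)] Noise: A process $Z_n$ is added. The $Z_n$ are IID stationary point processes with intensity $\rho_Z\in(0,\infty)$, and $X=Z_n$ satisfies, for some constant $C$,
\begin{equation}\label{V}
\var X(\phi)\le C\|\phi\|_2^2,\qquad \phi\in L^1(\R^d)\cap L^2(\R^d).\tag{V}
\end{equation}
\end{enumerate}
Whenever we say that a process satisfies \eqref{V}, it is understood to be stationary with finite intensity. The intensity of a stationary $G_0$ is denoted $\rho_0$.

Letting noise arrive at all integer times gives a time-stationary chain $G_n^\st$ with law $\Pi$ and intensity $\rho_G=\rho_Z/(1-m)$. The convergence theorem \cite[Theorem~4.2]{MC} couples this chain with the one started at $G_0=\omega$ so that, for $\Pi$-almost every $\omega$, the two eventually agree on any compact set $K$. That takes about $\log|K|/\log(1/m)$ generations, where $|K|$ is the volume.

We sharpen this theorem by finding the true time to equilibrium. Put
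\[
\theta=\max\{m^2,q\}<m .
\]
Our first main result shows that, for $\Pi$-almost every $\omega$, the total variation distance from $\Pi$ in a large cube $K$ drops from $1$ to $0$ at time $(1+o(1))\log|K|/\log(1/\theta)$. Such an abrupt drop is called a cutoff. The coupling is therefore never optimal under (a)--(c), and when $q\le m^2$ it takes twice as long as necessary. Our second main result assumes Poisson noise, a bounded $f$ and some more moments. It locates the cutoff of the mean distance within $O(1)$ generations if $q\ne m^2$. It also shows that, for a Poisson start with intensity $\rho_G$, closeness to equilibrium is decided by the $L^2$ distance between pair correlation functions (PCFs). This connects the two main results of \cite{MC}.

Section~\ref{s:2} discusses the assumptions and earlier work. Section~\ref{s:3} treats general noise and Section~\ref{s:4} Poisson noise. Appendix~\ref{a:1} states the facts about Poisson processes that we use, and Appendix~\ref{a:2} proves a lemma which reduces general noise to Poisson noise.

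\section{Assumptions and related work}\label{s:2}
The first two items concern the model.
\begin{enumerate}
\item[(i)] In \cite{MC}, which builds on Felsenstein \cite{Fe} and Shimatani \cite{Sh}, the children are also thinned. As noted there, this only changes the law of $N$, so our $\beta$ is their $\beta p$. The finite variance of $N$ is assumed in \cite{MC} too. Section~\ref{s:3} puts no condition on $f$.
\item[(ii)] Apart from $\beta>0$, our only addition to the model is \eqref{V}. It holds whenever the PCF $g_X$ exists and $g_X-1$ is integrable. Hence it covers all noise processes in \cite[Theorem~3.3]{MC}, including the determinantal and permanental examples.
\end{enumerate}
The next two items concern equilibria of spatial branching populations.
\begin{enumerate}
\item[(iii)] A general theory is given in \cite{LMW}. With immigration, steady states and long-time limits have been studied for lattice populations \cite{CFMW}, measure-valued processes \cite{Fr} and non-local branching processes \cite{HK}. For the present chain, the quantitative result in \cite[Lemma~4.1]{MC} is a bound of order $|K|$ on a mean coupling time. We know of no earlier total variation bound for this chain that improves on the order $m^n|K|$ given by the coupling.
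\item[(iv)] Some restriction on $G_0$ is needed. For Gaussian $f$, Kabluchko \cite[Theorem~1]{Ka} gives equilibria of the noiseless chain with exponential intensity. Superposing one of them on $\Pi$ yields another invariant law. Thus the uniqueness in \cite{MC} should be understood within a class such as the stationary processes of finite intensity. Proposition~\ref{p:coupling} identifies exactly the configurations attracted to $\Pi$.
\end{enumerate}
The last two items concern cutoff and our method.
\begin{enumerate}
\item[(v)] The closest results are those of Lubetzky and Sly \cite{LS1,LS2} for the stochastic Ising model. On the cycle they found the ratios $1:\frac12:\frac14$ between the coupling time, the mixing time from a typical fixed state and the mixing time from a product law. The last two times are located in \cite[Theorem~2]{LS2} up to an error of order $\log\log$. See \cite{CL} for the noisy voter model. The explanation of the factor $\frac14$ by pairs of surviving lineages, and the use of conditional means and pair statistics for lower bounds, come from \cite{LS1,LS2}. Their upper bounds hide the remains of the initial state in independent noise, an idea of Miller and Peres \cite{MP}.
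\item[(vi)] We follow that idea with different tools, since our space is continuous, clusters have unbounded size and range, and the noise may be spatially dependent. We combine the Poisson variance inequality of Last and Penrose \cite{LP1} with the branching recursion. We then show that the descendants of any noise as in (c) contain a Poisson component, up to a negligible error.
\end{enumerate}

\section{Total variation distance in a window}\label{s:3}
\subsection{Preliminaries}
A \emph{window} is a bounded Borel set $K$ with $|K|\ge1$, and $K_L=[0,L]^d$. Let $\TV(X,Y)\in[0,1]$ be the total variation distance between the laws of the restrictions of $X$ and $Y$ to $K$. Put $\Delta_n(K)=\TV(G_n,G_n^\st)$, and let $\Delta_n(K|\omega)$ be this distance for the chain started at $\omega$. By convexity,
\[
\bar\Delta_n(K):=\E\,\Delta_n(K|G_0)\ge\Delta_n(K).
\]
Positive constants $c,C$ may depend on the model, the law of $G_0$ and a parameter $\eps$, but never on $K$ or on generation numbers. We write $\asymp$ for two-sided bounds with such constants. By Chebyshev's inequality, if a statistic has variances at most $\sigma^2$ under two laws and its means differ by $b$, then their total variation distance is at least
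\begin{equation}\label{cheb}
1-8\sigma^2/b^2 .
\end{equation}

Let $\chi_j^x$ be the descendants after $j$ generations of a point at $x$, where a retained point is its own descendant. We call it a \emph{family of age $j$}, with law $\mathcal L(\chi_j^x)$ and size $\#\chi_j^x$, and we omit $x$ when $x=0$. Its mean measure for $x=0$ is
\[
J_j=J^{*j}=q^j\delta_0+h_j,\qquad J=q\delta_0+\beta f,
\]
where $h_j$ is a function with integral $m^j-q^j$. Write $J_j\phi(x)=\int\phi(x+y)J_j(\mathrm dy)$ and $p_j=m^{-j}J_j1_K$. Then
\[
0\le p_j\le1,\quad \int p_j=|K|,\quad J_tp_j=m^tp_{j+t},\quad \PP\{\chi_j^x(K)>0\}\le m^jp_j(x).
\]
The second factorial moment measure of $\chi_1$ is
\[
\alpha=\E\{N(N-1)\}f\otimes f+q\beta(\delta_0\otimes f+f\otimes\delta_0)\le CJ\otimes J .
\]
We write $G_n=X_n+D_n$, where $X_n=\sum_{j=0}^{n-1}\sum_{z\in Z_{n-j}}\chi_j^z$ comes from the noise and $D_n=\sum_{x\in G_0}\chi_n^x$. The coupling of \cite{MC} is $G_n^\st=X_n+D_n^\st$, with $X_n,D_n,D_n^\st$ independent.

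\begin{lemma}\label{l:mom}
\begin{enumerate}
\item[(1)] $\E\chi_j^x(\phi)^2\le CJ_j(\phi^2)(x)$.
\item[(2)] The processes $X_n$ and $G_n^\st$ satisfy \eqref{V} uniformly in $n$. So does $G_n$ if $G_0$ satisfies \eqref{V}.
\item[(3)] If $r>1$ and $\E N^r<\infty$, then $\E(\#\chi_j)^r\le Cm^j$.
\item[(4)] Let $f$ be bounded, $k\ge1$ and $s\ge0$. The measure
\[
\int\E\Big\{(\#\chi_j^x)^s\sum^{\ne}_{y_1,\dots,y_k\in\chi_j^x}\delta_{(y_1,\dots,y_k)}\Big\}\dd x,
\]
where the sum is over distinct points, has a translation invariant density bounded by $\|f\|_\infty^{k-1}\E(\#\chi_j)^{k+s}$. The integral of this density over $y_2,\dots,y_k$ is at most $\E(\#\chi_j)^{k+s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Classify pairs of points by the last generation $i$ in which they have a common ancestor. Since $\alpha\le CJ\otimes J$, we get for $\psi\ge0$
\[
\E\{\#\chi_j^x\cdot\chi_j^x(\psi)\}\le\Big(1+C\sum_{i<j}m^{j-i}\Big)J_j\psi(x).
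\]
Now (1) follows from $\xi(\phi)^2\le\#\xi\cdot\xi(\phi^2)$. If $Z$ satisfies \eqref{V} and has intensity $\rho$, then $\sum_{x\in Z}\chi_j^x(\phi)$ has variance
$\var Z(J_j\phi)+\rho\int\var\chi_j^x(\phi)\dd x\le Cm^j\|\phi\|_2^2$. Summing over $j$ gives (2).

Fix $m'\in(m^r,m)$. By the law of large numbers in $L^r$, a sum of $k$ independent copies of $\#\chi_1$ has $r$th moment at most $m'k^r+Ck$. Hence $\E(\#\chi_{j+1})^r\le m'\E(\#\chi_j)^r+Cm^j$, which gives (3).

For (4), condition on all numbers of children and all retentions, and order $k$ given individuals by time of birth. Integration over $x$ gives the first one Lebesgue measure as its distribution. Each later one has a displacement at birth which has density $f$ and is independent of the positions of its parent and of the preceding individuals.
\end{proof}

We first record what the coupling achieves.

\begin{proposition}\label{p:coupling}
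For any $\omega$ and any window $K$, we have $\Delta_n(K|\omega)\to0$ if and only if $(\omega*J_n)(K)\to0$. For any $\omega$, the coupled processes $G_n$ and $G_n^\st$ agree on $K$ with probability at most $C/(m^n|K|)$. If $G_0$ is stationary with $\rho_0<\infty$, they agree on $K$ from time $n$ onwards with probability at least $1-Cm^n|K|$.
\end{proposition}
\begin{proof}
The last assertion and the ``if'' part follow by taking expectations of $D_n(K)$ and $D_n^\st(K)$. Lemma~\ref{l:mom}(1) and the Cauchy--Schwarz inequality give $\PP\{\chi_n^x(K)>0\}\ge cm^np_n(x)$. So
\[
\PP\{D_n(K)=0\mid G_0=\omega\}\le e^{-cm^n\omega(p_n)}=e^{-c(\omega*J_n)(K)} .
\]
If $\Delta_n(K|\omega)\to0$, the identity $\E e^{-G_n(K)}=\E e^{-X_n(K)}\E e^{-D_n(K)}$ forces $D_n(K)\to0$ in probability. This proves the ``only if'' part. Finally, $D_n$ and the independent stationary process $D_n^\st$ are almost surely disjoint, so agreement requires $D_n^\st(K)=0$. Apply the display to $G_0^\st$, and use that $G_0^\st(p_n)$ has mean $\rho_G|K|$ and variance at most $C|K|$.
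\end{proof}

\subsection{First main result}
\begin{theorem}\label{t:1}
Assume (a)--(c) and let $\eps>0$.
\begin{enumerate}
\item[(A)] If $G_0$ is stationary and $\E G_0(K_1)^2<\infty$, then for all $n\ge1$ and all windows $K$,
\[
\bar\Delta_n(K)\le Ce^{\eps n}(|K|\theta^n)^{1/2}.
\]
\item[(B)] Suppose that $G_0\sim\Pi$, or that $G_0$ satisfies \eqref{V} and $0<\rho_0\ne\rho_G$. Then for all $n\ge1$ and all windows $K$,
\[
\bar\Delta_n(K)\ge1-Ce^{\eps n}(|K|\theta^n)^{-1/3}.
\]
\item[(C)] Let $G_0$ be as in (B) and $t_L=\log|K_L|/\log(1/\theta)$. For almost every realization $\omega$ of $G_0$ and all $\delta\in(0,1)$, as $L\to\infty$,
\[
\inf_{1\le n\le(1-\delta)t_L}\Delta_n(K_L|\omega)\to1,\qquad
\sup_{n\ge(1+\delta)t_L}\Delta_n(K_L|\omega)\to0 .
\]
\end{enumerate}
\end{theorem}

The two numbers in $\theta$ have the following interpretation. About $m^n|K|$ descendants of $\omega$ lie in $K$. Those which have moved are hidden by fluctuations of size $|K|^{1/2}$ once $m^{2n}|K|$ is small. A retained point of $\omega$ is recognized by its position, and there are about $q^n|K|$ such points. Part (A) includes the empty start, on which the simulation algorithm in \cite[Appendix~C]{MC} is based.

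\subsection{Proof of Theorem~\ref{t:1}}
\subsubsection{Smoothing by a Poisson background}
For a $\sigma$-finite measure $\Lambda$ on finite configurations, let $\Xi(\Lambda)$ be the sum of the configurations in a Poisson process with intensity $\Lambda$. Put
\[
\Lambda^j=\int\mathcal L(\chi_j^x)\dd x,\qquad S=S(\rho,n')=\Xi\Big(\rho\sum_{j=1}^{n'}\Lambda^j\Big).
\]
We call $S$ the \emph{background}. A \emph{test function} is a bounded measurable function $F$ of the restriction of a configuration to $K$. Given $F$, let $\Phi(\xi)=\E F(S+\xi)$ and $\|F\|_S^2=\E F(S)^2$. With $\nabla_\xi\Phi=\Phi(\cdot+\xi)-\Phi$, define commuting operators
\[
\mathcal A_j^x=\E\nabla_{\chi_j^x},\qquad \mathcal B_1^x=\mathcal A_1^x,\qquad
\mathcal B_{j+1}^x=\mathcal A_{j+1}^x-\int\mathcal A_j^{x+y}J(\mathrm dy).
\]
Writing $0$ for the empty configuration, let
\[
A_j(x_1,\dots,x_k)=\mathcal A_j^{x_1}\cdots\mathcal A_j^{x_k}\Phi(0),\qquad B_j(x)=\mathcal B_j^x\Phi(0).
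\]
Without arguments, $A_j$ denotes the function of one variable. Clearly
\begin{equation}\label{tele}
\mathcal A_j^x=\sum_{i=1}^j\int\mathcal B_i^{x+y}J_{j-i}(\mathrm dy),\qquad A_j=\sum_{i=1}^jJ_{j-i}B_i .
\end{equation}
An iterated difference vanishes unless all the families meet $K$, so
\begin{equation}\label{triv}
|A_j(x_1,\dots,x_k)|\le2^k\|F\|_\infty m^{kj}p_j(x_1)\cdots p_j(x_k).
\end{equation}

In the next lemma, suprema are over test functions with $|F|\le1$, and summands are independent.

\begin{lemma}\label{l:comp}
If $\Lambda_0,\Lambda_1$ give finite mass to $\{\xi:\xi(K)>0\}$, then
\begin{equation}\label{interp}
\TV\{S+\Xi(\Lambda_1),S+\Xi(\Lambda_0)\}\le\sup_F\Big|\int\nabla_\xi\Phi(0)\,(\Lambda_1-\Lambda_0)(\mathrm d\xi)\Big|.
\end{equation}
If $G_0=\omega$ and $\omega(p_n)<\infty$, then $\TV\{S+D_n,S+\Xi(\Lambda_0)\}$ is at most
\begin{equation}\label{interp2}
\sum_{x\in\omega}\sup_F|A_n(x,x)|+\sup_F\Big|\omega(A_n)-\int\nabla_\xi\Phi(0)\,\Lambda_0(\mathrm d\xi)\Big|.
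\end{equation}
\end{lemma}
\begin{proof}
Adding $\Xi(\Lambda)$ acts on test functions as the exponential of the bounded operator $\int\nabla_\xi\,\Lambda(\mathrm d\xi)$. Differentiate along $\Lambda_s=(1-s)\Lambda_0+s\Lambda_1$. Since $\E F\{\cdot+\Xi(\Lambda_s)\}$ is again a test function bounded by $1$, we get \eqref{interp}.

Next replace the families of the points $x\in\omega$, one at a time, by a Poisson$(1)$ number of independent copies. With $\mathcal A=\mathcal A_n^x$ we have
$e^{\mathcal A}-1-\mathcal A=\mathcal A^2\int_0^1(1-s)e^{s\mathcal A}\dd s$.
The Markov operator $e^{s\mathcal A}$ and the other families can be absorbed into $F$. So this replacement costs at most $\sup_F|A_n(x,x)|$. We may pass to infinitely many replacements because $\omega(p_n)<\infty$. Then apply \eqref{interp} with $\Lambda_1=\sum_{x\in\omega}\mathcal L(\chi_n^x)$.
\end{proof}

We estimate $B_j$ through the branching recursion. The family $\chi_{t+j}^x$ is the sum of independent subfamilies $\xi_y$ of age $j$, indexed by $y\in\chi_t^x$. Each is non-empty with a probability $u_j\le m^j$ which does not depend on $y$. Let $R$ be the number of non-empty ones. For $M\ge1$,
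\begin{equation}\label{exp}
\begin{aligned}
A_{t+j}(x)={}&\sum_{k=1}^M\frac1{k!}\,\E\sum^{\ne}_{y_1,\dots,y_k\in\chi_t^x}\pi_k\,A_j(y_1,\dots,y_k)\\
&+\E\big\{\nabla_{\chi_{t+j}^x}\Phi(0);\,\mathcal E\big\},
\end{aligned}
\end{equation}
where $\mathcal E=\{R>M,\ \chi_{t+j}^x(K)>0\}$, and $\pi_k$ is the probability, given $\chi_t^x$, that a binomial$(\#\chi_t^x-k,u_j)$ variable is at most $M-k$. To see this, expand $\prod_y(1+\nabla_{\xi_y})-1$ on the event $\{R\le M\}$. A product of $k$ differences vanishes unless its $k$ subfamilies are non-empty. In that case $R\le M$ means that at most $M-k$ of the others are non-empty, and this event is independent of the product.

A union bound gives $1-\pi_k\le\min\{1,(m^j\#\chi_t^x)^{M+1-k}\}$. On $\mathcal E$, one subfamily meets $K$ and at least $M$ others are non-empty. Hence, for $M\le r\le M+1$,
\begin{equation}\label{rem}
1-\pi_k\le(m^j\#\chi_t^x)^{r-k},\qquad
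\PP(\mathcal E\mid\chi_t^x)\le m^{rj}(\#\chi_t^x)^{r-1}\chi_t^x(p_j).
\end{equation}
Take $t=1$ and $M\in\{1,2\}$, and suppose $\E N^r<\infty$. Then $\E\{(\#\chi_1)^{r-1}\chi_1\}\le CJ$, and we obtain
\begin{equation}\label{rec}
\begin{aligned}
|B_{j+1}(x)|&\le Cm^{(r-1)j}J|A_j|(x)+1_{\{M=2\}}Q_j(x)+\E\big\{|\nabla_{\chi_{j+1}^x}\Phi(0)|;\mathcal E\big\},\\
\PP(\mathcal E)&\le Cm^{rj}p_{j+1}(x),
\end{aligned}
\end{equation}
where $Q_j(x)=\int|A_j(x+y,x+y')|\,\alpha(\mathrm dy,\mathrm dy')$.

For $\phi$ vanishing on $\{p_j=0\}$, let $\|\phi\|_{(j)}^2=\int\phi^2/p_j$, with $0/0=0$. From $(J\phi)^2\le J(\phi^2/p_j)\,Jp_j$ we get
\begin{equation}\label{contr}
\|J\phi\|_{(j+1)}\le m\|\phi\|_{(j)}.
\end{equation}

\begin{lemma}\label{l:B}
For all $j\ge1$, $|B_j|\le C\|F\|_\infty m^{2j}p_j$. For $1\le j\le n'$,
\[
\|B_j\|_{(j)}\le C\rho^{-1/2}m^j\|F\|_S,\qquad \|A_j\|_{(j)}\le C\rho^{-1/2}jm^j\|F\|_S .
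\]
The constants do not depend on $F$, $\rho$ or $n'$.
\end{lemma}
\begin{proof}
Use \eqref{rec} with $M=1$ and $r=2$. The pointwise bound follows from \eqref{triv}. The variance inequality \eqref{chaos} gives
\begin{equation}\label{bessel}
\int\E\{\nabla_{\chi_j^x}\Phi(0)\}^2\dd x\le\rho^{-1}\|F\|_S^2,\qquad 1\le j\le n'.
\end{equation}
By the Cauchy--Schwarz inequality, $\|A_j\|_{(j)}\le\rho^{-1/2}\|F\|_S$. In the same way, for $j<n'$, the last term in the bound \eqref{rec} on $|B_{j+1}|$ has $\|\cdot\|_{(j+1)}$-norm at most $C\rho^{-1/2}m^{rj/2}\|F\|_S$. With \eqref{contr} this bounds $\|B_{j+1}\|_{(j+1)}$. The stated bound on $A_j$ then follows from \eqref{tele} and \eqref{contr}.
\end{proof}

The next lemma, proved in Appendix~\ref{a:2}, supplies a background for general noise.

\begin{lemma}\label{l:hidden}
Let $\eps\in(0,1)$. For all large $n$ there are $\rho\ge e^{-\eps n}$, an integer $n'\in[(1-\eps)n,n)$ and a point process $Y$ independent of $S=S(\rho,n')$ such that $\TV(X_n,Y+S)\le m^{2n}|K|$ for all windows $K$.
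\end{lemma}

\subsubsection{Proof of (A)}
We may assume that $n$ is large and $\eps$ is small. Take $S$ from Lemma~\ref{l:hidden}. Given $G_0=\omega$, \eqref{interp2} with $\Lambda_0=0$ and \eqref{triv} yield
\begin{equation}\label{start}
\TV(X_n+D_n,X_n)\le2m^{2n}|K|+4m^{2n}\omega(p_n)+\sup_F|\omega(A_n)|.
\end{equation}
Here $\E G_0(p_n)=\rho_0|K|$, and $\omega(A_n)=\sum_{i=1}^n(\omega*J_{n-i})(B_i)$ by \eqref{tele}.

Write $J=J'+\beta f'$, where $0\le f'\le f$ is bounded with bounded support, and the mass $q'$ of $J'$ satisfies $q'<m$ and $q'\le e^\eps\theta$. Then
\[
J_t=(J')^{*t}+\beta f'*\sum_{s=0}^{t-1}(J')^{*s}*J_{t-1-s},
\]
and the last sum has mass at most $Cm^t$. So $G_0*J_t$ is the sum of $G_0*(J')^{*t}$ and a measure with a density $\lambda_t$. By Minkowski's inequality, $\E\lambda_t(y)^2\le Cm^{2t}$. For $i\le n'$ and $|F|\le1$, Lemma~\ref{l:B} gives
\[
|(G_0*J_{n-i})(B_i)|\le C\rho^{-1/2}m^i\Big(\int p_i\lambda_{n-i}^2\Big)^{1/2}+Cm^{2i}\{G_0*(J')^{*(n-i)}\}(p_i).
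\]
The right side does not depend on $F$, and its mean is at most
\[
C\rho^{-1/2}m^n|K|^{1/2}+C(e^\eps\theta)^n|K| .
\]
For $i>n'$, the pointwise bound on $B_i$ gives a majorant with mean at most $Cm^{n+i}|K|\le Cm^{(2-\eps)n}|K|$.

Thus the mean of \eqref{start} is at most $Ce^{b\eps n}(z^{1/2}+z)$, where $z=|K|\theta^n$ and $b$ depends only on $m$. The same holds for $G_0^\st$ by Lemma~\ref{l:mom}(2), and by convexity this bounds $\TV(G_n^\st,X_n)$. If $z\le1$, the triangle inequality gives (A) after renaming $\eps$. If $z>1$, (A) is trivial.\qed

\subsubsection{Proofs of (B) and (C)}
A stationary process almost surely avoids the countable set $\omega$. Hence $\Delta_n(K|\omega)\ge1-(1-q^n)^{\omega(K)}$. Since $\PP\{G_0(K)<\rho_0|K|/2\}\le C/|K|$, we obtain for $q>0$
\begin{equation}\label{low1}
1-\bar\Delta_n(K)\le C/(q^n|K|).
\end{equation}
If $\rho_0\ne\rho_G$, the means of $G_n(K)$ and $G_n^\st(K)$ differ by $m^n|\rho_0-\rho_G||K|$. Then Lemma~\ref{l:mom}(2) and \eqref{cheb} give
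\begin{equation}\label{low2}
1-\bar\Delta_n(K)\le C/(m^{2n}|K|),
\end{equation}
and (B) follows in this case.

Now let $G_0=G_0^\st$ and put
\[
\Psi(\omega)=\int_K|\omega*h_n-m^n\rho_G|,\qquad \phi=1_{K\setminus\omega}\operatorname{sign}(\omega*h_n-m^n\rho_G).
\]
Compare the statistic $\xi(\phi)$ under the law of $G_n$ given $G_0=\omega$ and under $\Pi$. The means differ by $\Psi(\omega)$, and by Lemma~\ref{l:mom} the variances are at most $C\{|K|+\omega(p_n)\}$. So, with $\Psi=\Psi(G_0)$ and any $b>0$,
\begin{equation}\label{low3}
1-\bar\Delta_n(K)\le\PP(\Psi<b)+C|K|/b^2 .
\end{equation}

There is a ball $E_n$, with radius independent of $n$, on which $J*h_n\ge x_n:=ce^{-\eps n}m^n$, where $c\le1$. Indeed, $J*h_n\ge\beta^2f^{*2}*J_{n-1}$, and $f^{*2}$ is bounded below on some ball (see Appendix~\ref{a:2}). Restrict $J$ to a bounded set of mass at least $me^{-\eps/2}$. The $(n-1)$th convolution power of the restriction is carried by $O(n^d)$ balls of any fixed radius, so one of them has mass at least $ce^{-\eps n}m^n$.

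Let $\mathcal F$ be generated by $Z_{-1}$ and the points of $G_0$ not descending from $Z_{-1}$. Given $\mathcal F$, the remaining points form independent families $\chi_1^z$, $z\in Z_{-1}$. The contribution $W=(\chi_1^z*h_n)(y)$ has mean $(J*h_n)(y-z)$ and vanishes with probability at least $1-m$. Replacing it by a conditionally independent copy $W'$ shows that
\[
\E\{|(G_0*h_n)(y)-m^n\rho_G|\mid\mathcal F\}\ge\tfrac12\E(|W-W'|\mid\mathcal F)\ge(1-m)(J*h_n)(y-z).
\]
With $\zeta(y)=Z_{-1}(y-E_n)$, it follows that
\[
\E(\Psi\mid\mathcal F)\ge cx_n|\{y\in K:\zeta(y)>0\}|\ge cx_n\Big(\int_K\zeta\Big)^2\Big/\int_K\zeta^2 .
\]
By \eqref{V}, $\int_K\zeta$ has mean $\rho_Z|E_n||K|$ and variance at most $C|K|$, and $\E\int_K\zeta^2\le C|K|$. So for $t\ge1$ we have $\E(\Psi\mid\mathcal F)\ge 2b$, where $b=cx_n|K|/t$, outside an event of probability $C/|K|+C/t$.

Resampling $\chi_1^z$ as $\tilde\chi_1^z$ changes $\Psi$ by at most $(\chi_1^z+\tilde\chi_1^z)(p_n)$. The Efron--Stein inequality and Lemma~\ref{l:mom}(1) therefore give $\var(\Psi\mid\mathcal F)\le CZ_{-1}(p_{n+1})$, which has mean at most $C|K|$. By Chebyshev's inequality and \eqref{low3},
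\[
1-\bar\Delta_n(K)\le C/t+Ct^2/(x_n^2|K|).
\]
Choose $t=(x_n^2|K|)^{1/3}$; the resulting bound is trivial if $t<1$. Together with \eqref{low1} this proves (B).

For (C), take $\eps$ small in terms of $\delta$. By (A), the sum of $\bar\Delta_n(K_L)$ over $L=2^k$ and $n\ge(1+\delta/2)t_L$ is finite. By (B), so is the sum of $1-\bar\Delta_n(K_L)$ over $L=2^k$ and $1\le n\le(1-\delta/2)t_L$. The corresponding sums for $\Delta_n(K_L|\omega)$ are therefore finite for almost every $\omega$. Since $\Delta_n(K|\omega)$ increases with $K$ and $t_{2L}-t_L$ is constant, (C) follows for rational $\delta$, and hence for all $\delta$.\qed

\section{Poisson noise}\label{s:4}
In this section the $Z_n$ are Poisson processes and $f$ is bounded.

\subsection{Decay of the pair correlation function}
Let a tilde denote reflection in the origin and a hat the Fourier transform. The image of $\alpha$ under $(y,y')\mapsto y-y'$ has the bounded density
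\[
\kappa=\E\{N(N-1)\}f*\tilde f+q\beta(f+\tilde f).
\]
Let $g_G$ be the PCF of $\Pi$. If $G_0$ is Poisson with intensity $\rho_G$, then by \cite[Section~4.1 and Appendix~B]{MC},
\begin{equation}\label{pcf}
\phi_n:=g_G-g_{G_n}=\rho_G^{-1}\sum_{i\ge n}\kappa*J_i*\tilde J_i .
\end{equation}
The size of $\phi_n$ and of $h_n$ is described by
\[
w_n=\Big(\int_{\|u\|\le1}|\hat J(u)/m|^{2n}\dd u\Big)^{1/2}.
\]

\begin{lemma}\label{l:w}
The sequence $w_n$ decreases, and $w_{n-i}\le Ce^{\eps i}w_n$ for $0\le i\le n$ and any $\eps>0$. For fixed $\psi\in L^1\cap L^2$ we have $\|\psi*J_i*\tilde J_j\|_2\le Cm^{i+j}w_{i+j}$. For $n\ge1$,
\[
\|h_n\|_2\asymp m^nw_n,\qquad\text{and}\qquad \|\phi_n\|_2\asymp m^{2n}w_{2n}\quad\text{if }\kappa\ne0 .
\]
If $\int\|x\|^2f(x)\dd x<\infty$, then $w_n^2\asymp n^{-d/2}$.
\end{lemma}
\begin{proof}
The function $\mu=|\hat J|/m$ is continuous, $\mu(0)=1$, and $\sup_{\|u\|\ge\delta}\mu(u)<1$ for each $\delta>0$. So $w_n$ decreases and $w_n^{1/n}\to1$. The sequence is log-convex, hence $w_{n+1}/w_n\to1$, which gives the first assertion.

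The $L^2$ estimates follow from Plancherel's theorem, since the frequencies $\|u\|\ge\delta$ give exponentially smaller contributions. For $h_n$, use $\hat h_n=\hat J^n-q^n$, $q<m$, and $|\hat h_n|\le n\beta|\hat f|\max\{|\hat J|,q\}^{n-1}$. For $\phi_n$, use $\hat\phi_n=\rho_G^{-1}\hat\kappa|\hat J|^{2n}/(1-|\hat J|^2)$ and $\hat\kappa(0)>0$. Finally, a finite second moment of $f$ gives $1-\mu(u)^2\asymp\|u\|^2$ on the unit ball.
\end{proof}

\subsection{Second main result}
\begin{theorem}\label{t:2}
Assume (a)--(c), with Poisson noise and bounded $f$.
\begin{enumerate}
\item[(A)] Suppose $q\ne m^2$ and $\E N^r<\infty$ for some $r>2$. Either let $G_0\sim\Pi$ and $\sigma_n^2=m^{2n}w_n^2+q^n$, or let $G_0$ satisfy \eqref{V} with $0<\rho_0\ne\rho_G$ and $\sigma_n^2=\theta^n$. Then for all $n\ge1$ and all windows $K$,
\[
1-\frac C{|K|\sigma_n^2}\le\bar\Delta_n(K)\le C(|K|\sigma_n^2)^{1/2}.
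\]
\item[(B)] Suppose $\kappa\ne0$ and $\E N^r<\infty$ for some $r>4$. Let $G_0$ be Poisson with intensity $\rho_G$. Then, with $\phi_n=g_G-g_{G_n}$, for all $n\ge1$ and all windows $K$,
\[
1-\frac C{\int_K\int_K\phi_n(y-y')^2\dd y\dd y'}\le\Delta_n(K)\le C|K|^{1/2}\|\phi_n\|_2 .
\]
\end{enumerate}
\end{theorem}

The case $\kappa=0$ left out in (B) means that $q=0$ and $N\le1$. Then the Poisson start is already invariant.

We say that a distance has a \emph{bounded cutoff at $t_L$} if, for $K=K_L$, $L\to\infty$ and $n=n_L\ge1$, it tends to $0$ whenever $n_L-t_L\to\infty$ and to $1$ whenever $n_L-t_L\to-\infty$.

\begin{corollary}
Assume in addition that $\int\|x\|^2f(x)\dd x<\infty$. In Theorem~\ref{t:2}(A), if $G_0\sim\Pi$ and $q<m^2$, then $\bar\Delta_n$ has a bounded cutoff at
\[
\frac{\log|K_L|-\frac d2\log\log|K_L|}{2\log(1/m)} .
\]
In the other cases of (A) it has a bounded cutoff at $\log|K_L|/\log(1/\theta)$. In Theorem~\ref{t:2}(B), $\Delta_n$ has a bounded cutoff at
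\[
\frac{\log|K_L|-\frac d2\log\log|K_L|}{4\log(1/m)} .
\]
\end{corollary}
\begin{proof}
Insert $w_n^2\asymp n^{-d/2}$ in Theorem~\ref{t:2}. It only remains to compare the two integrals in (B). By \eqref{pcf}, $\|\phi_n\|_\infty\le Cm^{2n}$ and $\int\|z\|\phi_n(z)\dd z\le Cnm^{2n}$. Since $|K_L\cap(K_L+z)|\ge|K_L|(1-d\|z\|/L)$, the double integral is at least $|K_L|(\|\phi_n\|_2^2-Cnm^{4n}/L)$. This exceeds $|K_L|\|\phi_n\|_2^2/2$ when $n=O(\log L)$ and $L$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{t:2}}
We first improve Lemma~\ref{l:B}. Put $B_{i,j}(x,x')=\mathcal B_i^x\mathcal B_j^{x'}\Phi(0)$.

\begin{lemma}\label{l:tensor}
Let $2<r\le3$, $\E N^r<\infty$ and $\gamma=m^{r/2-1}<1$. Fix $\rho>0$ and $k\ge1$, on which the constants may depend. For the background $S(\rho,n')$ and $1\le i,j\le n'$,
\begin{align}
\int\frac{A_j(x_1,\dots,x_k)^2}{p_j(x_1)\cdots p_j(x_k)}\dd x_1\cdots\dd x_k&\le C(jm^j)^{2k}\|F\|_S^2,\label{T1}\\
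\|B_j\|_{(j)}^2&\le C(\gamma m)^{2j}\|F\|_S^2,\label{T2}\\
\iint\frac{B_{i,j}(x,x')^2}{p_i(x)p_j(x')}\dd x\dd x'&\le C(\gamma m)^{2(i+j)}\|F\|_S^2.\label{T3}
\end{align}
\end{lemma}
\begin{proof}
Bounds in one variable multiply. For $k=2$, write $S=S_1+S_2$ with independent copies $S_1,S_2$ of $S(\rho/2,n')$. Let $F_{x'}=\mathcal A_j^{x'}\E F(S_2+\cdot)$. Then $A_j(\cdot,x')$ is the function $A_j$ formed with the test function $F_{x'}$ and the background $S_1$. By Lemma~\ref{l:B},
\[
\|A_j(\cdot,x')\|_{(j)}^2\le C(jm^j)^2\,\E F_{x'}(S_1)^2 .
\]
Divide by $p_j(x')$ and integrate over $x'$. Given $S_1$, apply Lemma~\ref{l:B} again, to $F(S_1+\cdot)$ and the background $S_2$. This proves \eqref{T1} for $k=2$. Splitting $S$ into $k$ parts proves it in general.

For \eqref{T2}, use \eqref{rec} with $M=2$. By the Cauchy--Schwarz inequality and $\alpha\le CJ\otimes J$,
\[
Q_j(x)^2\le Cp_{j+1}(x)\int\frac{A_j(x+y,x+y')^2}{p_j(x+y)p_j(x+y')}\,\alpha(\mathrm dy,\mathrm dy').
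\]
As $\kappa$ is bounded, \eqref{T1} gives $\|Q_j\|_{(j+1)}\le Cj^2m^{2j}\|F\|_S$. We bound the other two terms by Lemma~\ref{l:B} and \eqref{bessel}. For $j<n'$ this gives
\[
\|B_{j+1}\|_{(j+1)}\le C(jm^{rj}+j^2m^{2j}+m^{rj/2})\|F\|_S\le Cm^{rj/2}\|F\|_S .
\]
Finally, \eqref{T3} follows from \eqref{T2} by the same splitting.
\end{proof}

The upper bounds are trivial for $n=1$, so let $n\ge2$ when proving them. We use the background $S=S(\rho_Z,n-1)$. In distribution,
\[
X_n=Z_n+S,\qquad G_n^\st=Z_n+S+\Xi(\Lambda_0),\qquad\text{where }\Lambda_0=\rho_Z\sum_{j\ge n}\Lambda^j .
\]
Adding the independent process $Z_n$ cannot increase a distance, so Lemma~\ref{l:comp} applies. All test functions below satisfy $|F|\le1$.

\subsubsection{The upper bound in (A)}
We may assume $r\le3$. Consider first the half background $S(\rho_Z/2,n-1)$. For $j\le n$, insert $J_t=q^t\delta_0+h_t$ in \eqref{tele}. By \eqref{T2} and Lemma~\ref{l:B}, for all $F$ and $x$, $|A_j(x)|$ is at most
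\[
\bar A_j(x):=C\sum_{i<j}(\gamma m)^i\Big\{\int h_{j-i}(y-x)^2p_i(y)\dd y\Big\}^{1/2}+C\sum_{i\le j}q^{j-i}m^{2i}p_i(x).
\]
For $j>n$, adding the subfamilies of age $n$ one at a time gives $|A_j|\le\bar A_j:=J_{j-n}\bar A_n$. By Lemma~\ref{l:w} and $\theta<m$,
\[
\|\bar A_j\|_2\le C|K|^{1/2}m^jw_{\min\{j,n\}} .
\]

Return to the full background, which is the sum of two half backgrounds. The function $F_{x'}$ in the last proof is bounded by $\bar A_j(x')$, so $|A_j(x,x')|\le\bar A_j(x)\bar A_j(x')$. This has two consequences. First, the first term of \eqref{interp2} has mean at most $\rho_0\|\bar A_n\|_2^2\le C|K|\sigma_n^2$. Second, \eqref{rec} with $M=2$ gives
\[
|B_{j+1}|\le\bar B_{j+1}:=Cm^{rj}p_{j+1}+C(J\bar A_j)^2 .
\]
With $\bar B_1=Cp_1$, we thus have $\int\bar B_i\le C|K|m^{2i}w_{\min\{i,n\}}^2$ for all $i\ge1$.

By \eqref{tele} and $\rho_G=\rho_Z/(1-m)$, the expression in the second term of \eqref{interp2} equals
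\begin{align*}
\omega(A_n)-\rho_Z\sum_{j\ge n}\int A_j={}&\sum_{i<n}\int B_i\,(\omega*h_{n-i}-m^{n-i}\rho_G)\\
&+\sum_{i\le n}q^{n-i}\omega(B_i)-\rho_G\sum_{i\ge n}\int B_i .
\end{align*}
Take $\omega=G_0$. Using $\bar B_i$, the last two sums have a majorant which does not depend on $F$ and has mean at most
\[
C|K|\sum_{i\le n}q^{n-i}m^{2i}w_i^2\le C|K|(m^{2n}w_n^2+q^n).
\]
Here we used $q\ne m^2$ and Lemma~\ref{l:w}. For the first sum, \eqref{V} and Lemma~\ref{l:w} give
\[
\E\{(G_0*h_t)(y)-m^t\rho_G\}^2\le Cm^{2t}(w_t+|\rho_0-\rho_G|)^2 .
\]
So by \eqref{T2} and the Cauchy--Schwarz inequality, it has such a majorant with mean at most
\[
C|K|^{1/2}m^n\sum_{i<n}\gamma^i(w_{n-i}+|\rho_0-\rho_G|)\le C|K|^{1/2}\sigma_n .
\]
Hence $\bar\Delta_n(K)\le C(|K|^{1/2}\sigma_n+|K|\sigma_n^2)$. This suffices because $\bar\Delta_n(K)\le1$.

\subsubsection{The upper bound in (B)}
We may assume $4<r\le5$, and we use Lemma~\ref{l:tensor} with the exponent $3$. By \eqref{interp} with $\Lambda_1=\rho_G\Lambda^n$, we must bound
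\[
\Sigma=\sum_{t\ge1}c_t\int A_{t+n-1},\qquad c_1=\rho_G-\rho_Z,\quad c_t=-\rho_Z\ \ (t\ge2).
\]
Apply \eqref{exp} with $j=n-1$ and $M=4$, replace each $\pi_k$ by $1$, and discard the last term. By \eqref{triv}, \eqref{rem} and Lemma~\ref{l:mom}(3), this changes $\int A_{t+n-1}$ by at most $C|K|m^{rn}\E(\#\chi_t)^r\le C|K|m^{rn+t}$. Therefore
\[
\Sigma=\sum_{k=1}^4\frac1{k!}\int A_{n-1}(y_1,\dots,y_k)\Gamma_k(y_1,\dots,y_k)\dd y_1\cdots\dd y_k+O(|K|m^{rn}).
\]
Here $\Gamma_k$ is the sum over $t$ of $c_t$ times the density in Lemma~\ref{l:mom}(4), with $j=t$ and $s=0$. It is bounded, translation invariant, integrable in $y_2,\dots,y_k$, and does not depend on $n$.

The term $k=1$ vanishes, since $\Gamma_1=\sum_tc_tm^t=0$. By \eqref{T1} and the Cauchy--Schwarz inequality, the terms $k=3,4$ are $O(|K|^{1/2}n^3m^{3n})$. For $k=2$, write $\Gamma_2(y,y')=\psi(y-y')$ with $\psi\in L^1\cap L^2$. By \eqref{tele}, the integral equals
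\[
\sum_{i,j=1}^{n-1}\iint B_{i,j}(y,y')\,(\psi*J_{n-1-i}*\tilde J_{n-1-j})(y-y')\dd y\dd y'.
\]
By \eqref{T3} and Lemma~\ref{l:w}, its absolute value is at most
\[
C|K|^{1/2}m^{2n}\sum_{i,j=1}^{n-1}\gamma^{i+j}w_{2n-2-i-j}\le Cz,\qquad z:=|K|^{1/2}m^{2n}w_{2n}.
\]
Since $w_n$ decays more slowly than any exponential, $|\Sigma|\le C(z+z^2)$. As $\Delta_n(K)\le1$ and $z\asymp|K|^{1/2}\|\phi_n\|_2$, the bound follows.

\subsubsection{The lower bounds}
The triples $(j,x,\xi)$ giving the age, founder and present members of the families in $G_n^\st$ form a Poisson process. Its intensity is $\Lambda=\rho_Z\sum_{j\ge0}\delta_j\dd x\,\PP(\chi_j^x\in\mathrm d\xi)$. By Lemma~\ref{l:mom}(1),
\begin{equation}\label{L2}
\int\xi(\phi)^2\dd\Lambda\le C\|\phi\|_2^2 .
\end{equation}

For (A), by \eqref{low1} and \eqref{low2} it suffices to show that $1-\bar\Delta_n(K)\le C/(|K|\|h_n\|_2^2)$ when $G_0\sim\Pi$. Given $G_0^\st$, the processes $Z_0$ and $G_n^\st$ are independent. So by convexity, $\bar\Delta_n(K)$ is at least the distance between the joint law of $(Z_0,G_n^\st|_K)$ and the product of its marginals. Choose a bounded version of $h_n$ with $h_n(0)=0$, and consider
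\[
T=\iint1_K(y)h_n(y-x)\,\{Z_0(\mathrm dx)-\rho_Z\mathrm dx\}\{G_n^\st(\mathrm dy)-\rho_G\mathrm dy\}.
\]
Under the joint law, this is the double integral of Appendix~\ref{a:1} with kernel
\[
H\{(j,x,\xi),(j',x',\xi')\}=1_{\{j=n\}}\int_Kh_n(y-x)\,\xi'(\mathrm dy).
\]
Let $H_\circ$ be its restriction to the diagonal. By \eqref{L2} and Lemma~\ref{l:mom}(1),
\[
\|H\|_2^2\le C|K|\|h_n\|_2^2,\quad \int H_\circ\dd\Lambda=\rho_Z|K|\|h_n\|_2^2,\quad \|H_\circ\|_2^2\le C|K|\int h_n^3 .
\]
Since $h_n\le\|f\|_\infty$, \eqref{double} shows that $T$ has mean $\rho_Z|K|\|h_n\|_2^2$ and variance at most $C|K|\|h_n\|_2^2$. Under the product law, it has mean $0$ and variance $\|H\|_2^2$. Now apply \eqref{cheb}.

For (B), $G_n$ also comes from a Poisson process of families satisfying \eqref{L2}, and it has intensity $\rho_G$. Set $\phi_n(0)=0$ and $I=\int_K\int_K\phi_n(y-y')^2\dd y\dd y'$. For $G=G_n$ and $G=G_n^\st$, consider
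\[
T=\int_K\int_K\phi_n(y-y')\,\{G(\mathrm dy)-\rho_G\mathrm dy\}\{G(\mathrm dy')-\rho_G\mathrm dy'\}.
\]
The kernel is now $H=\int_K\int_K\phi_n(y-y')\,\xi(\mathrm dy)\xi'(\mathrm dy')$. Two applications of \eqref{L2} give $\|H\|_2^2\le CI$. Moreover,
\[
H_\circ^2\le(\#\xi)^2\sum^{\ne}_{y,y'\in\xi\cap K}\phi_n(y-y')^2,
\]
so $\|H_\circ\|_2^2\le CI$ by Lemma~\ref{l:mom}(3)--(4). Both variances are thus at most $CI$. By the definition of the PCF, the two means differ by $\rho_G^2I$, and \eqref{cheb} completes the proof.\qed

\appendix
\section{Functionals of Poisson processes}\label{a:1}
Let $\mathcal P$ be a Poisson process with $\sigma$-finite intensity $\Lambda$ on a measurable space. If $U(\mathcal P)$ is square integrable, then
\begin{equation}\label{chaos}
\int\{\E U(\mathcal P+\delta_a)-\E U(\mathcal P)\}^2\Lambda(\mathrm da)\le\var U(\mathcal P).
\end{equation}
The left side is the first term in the Fock space expansion of the variance, all terms of which are non-negative \cite[Theorem~1.1]{LP1}.

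Let $H\in L^1(\Lambda^{\otimes2})\cap L^2(\Lambda^{\otimes2})$, and suppose that $H_\circ(a)=H(a,a)$ is in $L^1(\Lambda)\cap L^2(\Lambda)$. The pathwise integral $T=\iint H\dd(\mathcal P-\Lambda)\dd(\mathcal P-\Lambda)$ equals $I_2(H)+I_1(H_\circ)+\int H_\circ\dd\Lambda$, where $I_1,I_2$ are Wiener--It\^o integrals. By their orthogonality and isometry \cite[Chapter~12]{LP2},
\begin{equation}\label{double}
\E T=\int H_\circ\dd\Lambda,\qquad \var T\le2\|H\|_2^2+\|H_\circ\|_2^2 .
\end{equation}

\section{A Poisson component for general noise}\label{a:2}
We prove Lemma~\ref{l:hidden} in three steps.

\emph{Step 1: An old family can imitate a younger one.} We claim that there are $v\in\R^d$ and $a\in(0,1)$ with the following property. For every $s\ge1$ there is an $l_0$ such that, for all $l\ge l_0$, $j\ge1$ and $z\in\R^d$,
\begin{equation}\label{minor}
\mathcal L(\chi_{j+l}^z)\ge a^l\int_{z+lv+[-s,s]^d}\mathcal L(\chi_j^x)\dd x .
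\end{equation}
It is important that $a$ does not depend on $s$.

A family of age at least $1$ is empty with probability at least $1-m$. Requiring all subfamilies except that of the first child to be empty gives
\[
\mathcal L(\chi_{j+1}^z)\ge c_0\int f(y)\mathcal L(\chi_j^{z+y})\dd y,\qquad c_0=\E\{1_{\{N\ge1\}}(1-m)^N\}>0 .
\]
By iteration, it suffices to bound $f^{*l}$ from below. Choose a set $E$ of finite positive volume on which $f\ge c$, and let $v$ be a density point of $E$. After a translation we may take $v=0$. The continuous function $1_E*1_E$ is positive at $0$, and every ball around $0$ has positive $f$-mass. So both $f^{*2}$ and $f^{*3}$ dominate $c'u$ for some $c'>0$, where $u$ is the uniform density on a small ball around $0$. Hence $f^{*l}\ge(c')^ku^{*k}$ with $k=\lfloor l/2\rfloor$. By the local central limit theorem, $u^{*k}\ge2^{-k}$ on $[-s,s]^d$ for large $k$. This proves \eqref{minor}.

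\emph{Step 2: A binomial variable almost has a Poisson summand.} Fix $M\ge1$, and let $W$ be binomial$(M,\tau)$. We claim that $W$ can be coupled with a pair of independent non-negative integer variables $U,P$, where $P$ is Poisson$(\tau/M)$, so that as $\tau\to0$
\begin{equation}\label{binom}
\E|W-U-P|=O(\tau^{M+1}).
\end{equation}
Put $e_i=\PP(W=i)$ and expand
\[
(1-\tau+\tau z)^Me^{\tau(1-z)/M}=\sum_{i\ge0}b_iz^i,\qquad
b_i=e^{\tau/M}\sum_{l=0}^i\frac{(-\tau/M)^l}{l!}e_{i-l}.
\]
For $1\le i\le M$ we have $e_i\ge(\tau/M)e_{i-1}$. So for $i\le M$ the terms of the alternating sum decrease in size, and $b_i\ge0$. Also $\sum_ib_i=1$ and $|b_i|\le e\{(M+1)\tau\}^i/i!$. Let the law of $U$ be proportional to $(b_0,\dots,b_M)$. It is within $O(\tau^{M+1})$ of $(b_i)_{i\ge0}$ in the $\ell^1$ norm with weights $1+i$. This norm is submultiplicative under convolution, so the laws of $U+P$ and $W$ are also within $O(\tau^{M+1})$ in this norm. A maximal coupling gives \eqref{binom}.

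\emph{Step 3: The construction.} Choose $\delta>0$ with $4\delta<\eps$ and $a^{3\delta}>e^{-\eps}$. The constants $M$ and $s$ are chosen at the end, and $n$ is large. Put
\[
\ell=\lceil\delta n\rceil,\qquad \tau=a^{3\ell},\qquad k_0=\lfloor(n-1)/\ell\rfloor-2,\qquad n'=k_0\ell .
\]
Divide the ages into blocks $\mathcal I_k=\{(k-1)\ell+1,\dots,k\ell\}$, and tile $\R^d$ by cubes $Q$ of side $s$. For $1\le k\le k_0$, let $\nu_{Q,k}$ be the law of $\chi_j^x$ when $j$ is uniform on $\mathcal I_k$ and $x$ is uniform on $Q-jv$.

Let $i\in\mathcal I_{k+2}$ and $z\in Q-iv$. For $j\in\mathcal I_k$ we have $\ell<i-j<3\ell$. Averaging \eqref{minor} over $j$ gives $\mathcal L(\chi_i^z)\ge\tau\nu_{Q,k}$. Since $\chi_i^z$ is empty with probability at least $1-m^\ell$,
\[
\mathcal L(\chi_i^z)\ge(1-m^\ell)\{(1-\tau)\delta_\emptyset+\tau\nu_{Q,k}\},
\]
where $\delta_\emptyset$ is the unit mass at the empty configuration. We may therefore generate this family by first declaring $z$ \emph{active} with probability $1-m^\ell$. An active point receives a family from the law in braces, and an inactive point one from the residual law.

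For each $Q$, $k$ and $i\in\mathcal I_{k+2}$, do this for the lexicographically first point of $Z_{n-i}$ in $Q-iv$, if there is one. Different pairs $(Q,k)$ use different noise points. Call $(Q,k)$ \emph{good} if it has at least $M$ active points. By \eqref{V}, a cube of side $s$ contains no point of $Z_{n-i}$ with probability at most $Cs^{-d}$. As the noise is independent across generations,
\[
\PP\{(Q,k)\text{ is not good}\}\le\eta:=2^\ell(Cs^{-d}+m^\ell)^{\ell-M}.
\]

Condition on the noise and on which points are active. For a good pair, the first $M$ active points contribute the first $W$ terms of an IID sequence with law $\nu_{Q,k}$, where $W$ is binomial$(M,\tau)$ and independent of the sequence. Using Step~2, replace these by the first $U+P$ terms. Assign the first $U$ of them to $Y$ and the next $P$ to $S$. For a pair which is not good, assign to $S$ a new Poisson$(\tau/M)$ number of independent samples from $\nu_{Q,k}$. Do this independently for all pairs, and assign all other families of $X_n$ to $Y$.

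Conditionally, $S$ and $Y$ are independent, and the law of $S$ does not depend on the conditioning. So $S$ is independent of $Y$, and it is distributed as $S(\rho,n')$ with $\rho=\tau/(M\ell s^d)$. For large $n$ we have $\rho\ge e^{-\eps n}$ and $(1-\eps)n\le n'<n$.

For each pair, the mean number of families added or removed is at most $\eta+O(\tau^{M+1})$. These families have law $\nu_{Q,k}$, independently of their number, and
\[
\sum_{Q,k}\nu_{Q,k}\{\xi(K)>0\}\le\sum_{j\ge1}m^j\int p_j\le\frac{|K|}{1-m}.
\]
Hence $\TV(X_n,Y+S)\le\{\eta+O(\tau^{M+1})\}|K|/(1-m)$. Since $\ell\ge\delta n$ and $a$ depends on neither $M$ nor $s$, we can fix $M$ and $s$ so large that this is at most $m^{2n}|K|$ for all large $n$.\qed

\end{document}
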